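# Closed Cycles and Exponential Convergence Time in Strategic Network Formation with Localized Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network formation game with localized payoffs of Vallam, Subramanian, Narayanam, Narahari and Narasimha, identical players receive a benefit $\delta$ and pay a cost $c$ for each link, and are rewarded for bridging unconnected neighbours. All simulations of these authors converged to a pairwise stable network, and they left it open to prove that the process cannot cycle forever. We show that it can, and we determine for which parameters. If $|\delta-c|\ge\delta^2$, a pairwise stable network can be reached from every $n$-node network in at most $\binom n2$ moves. For every fixed $(\delta,c)$ with $|\delta-c|<\delta^2$ and all sufficiently large $n$, we construct a cycle of networks in which exactly one link can change at each step. Stability stays unreachable even if a small constant fraction of the pairs at every node is rewired. If also $\delta>c$, the cycle can be reached from the null network by improving moves. Throughout the region $|\delta-c|<\delta^2$, convergence can require $2^{\Omega(n^{1/16})}$ moves under every schedule. For fixed rational parameters in this region, deciding whether a stable network is reachable is PSPACE-complete.

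## I. Introduction

Strategic models of network formation predict that the networks we observe are stable, in the sense that nobody wishes to sever a link and no two individuals wish to form one. Such a prediction is convincing when the individuals can reach a stable network through their own decisions. The same holds for guarantees on the price of stability: an efficient stable network is of limited use if no sequence of voluntary changes leads to any stable network.

Vallam et al. [1], [2] introduced *network formation with localized payoffs* (NFLP), in which the payoff of a node depends only on its degree and its clustering coefficient. They exhibited pairwise stable networks for all parameters and showed that the price of stability is $1$ for most of them. They also simulated myopic best responses on up to $20$ nodes, and every run converged. They took this to indicate that the model has no *dynamic equilibrium*, that is, no perpetual cycling, and left the proof for future work [1, Section IV-B].

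In this paper, we determine how far that observation extends. A stable network is reachable from every initial network of every size if and only if $|\delta-c|\ge\delta^2$. In the remaining region, which includes the case $\delta=c$ where the price of stability is $1$, the players can be forced to carry out an arbitrary space-bounded computation. Our examples are large, and we make no claim that cycles occur at the sizes simulated in [1].

### A. Relevant Work

Pairwise stability is due to Jackson and Wolinsky [3]. Jackson and Watts [4] introduced improving paths and showed that from every network some improving path leads to a pairwise stable network or to a closed cycle. Other models of bridging benefits were studied by Buskens and van de Rijt [5] and by Kleinberg et al. [6]. We know of no earlier cycle, superpolynomial lower bound or hardness result for the dynamics of NFLP. The closest results concern other games.

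- Kawald and Lenzner [7] construct best response cycles in distance-based network creation games. Chauhan et al. [8] give a cycle with a unique improving move at each step in a game with link failures. Bilò et al. [9] give an improving cycle in a bilateral game. These cycles are small explicit networks. We need a construction for an entire parameter region, and one that also supports long computations.
- Fabrikant and Papadimitriou [10] and Mirrokni and Skopalik [11] prove PSPACE-completeness results for the long-run behaviour of best responses in several classes of succinctly represented games. We follow their plan of simulating a space-bounded machine. Their reductions may design the game. In NFLP all players have the same fixed payoff function and any two may link, so the machine must be stored in the initial network.
- The circuit in Section V-B adapts standard ideas of asynchronous design, namely the Muller C-element [12] and three-stage delay-insensitive rings [13].

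### B. Our Contributions

- *Section III: Convergence.* If $|\delta-c|\ge\delta^2$, at most $\binom n2$ best responses suffice to reach stability (Theorem 1).
- *Section IV: Networks with few movable links.* If $|\delta-c|<\delta^2$, we build dense networks in which only prescribed pairs can change. The decision on such a pair can be made to depend on a single triangle.
- *Section V: Simulation of circuits.* We make these pairs follow the gates of an asynchronous circuit.
- *Section VI: Cycles and lower bounds.* For $|\delta-c|<\delta^2$ and large $n$, we obtain a robust closed cycle (Theorem 2) and exponentially long forced paths and cycles (Theorem 3). For rational parameters in this region we obtain PSPACE-completeness (Theorem 4).

## II. The Model and Its Dynamics

A network is a simple graph $G$ on $n$ nodes. Let $d_x$ be the degree of node $x$ and $\sigma_x$ the number of links among its neighbours. For $\delta,c\in(0,1)$, the payoff defined in [1] is

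$$u_x(G)=d_x(\delta-c)+d_x\Bigl(1-\sigma_x\Big/\tbinom{d_x}{2}\Bigr)\delta^2,$$

where the second term is zero if $d_x\le1$. Put

$$\alpha=1+\frac{\delta-c}{\delta^2}.$$

Then $|\delta-c|<\delta^2$ if and only if $0<\alpha<2$.

The *gain* of $x$ from a pair $xy$, present or absent, is $\Delta_x(y)=\delta^{-2}\bigl(u_x(G+xy)-u_x(G-xy)\bigr)$. Let $d$ and $\sigma$ be the values of $d_x$ and $\sigma_x$ in $G-xy$, and let $m$ be the number of common neighbours of $x$ and $y$. Substitution gives

$$\Delta_x(y)=\begin{cases}\alpha-1,& d=0,\\ \alpha+1-2m,& d=1,\\ \alpha+\dfrac{2\sigma}{d(d-1)}-\dfrac{2m}{d},& d\ge2.\end{cases}\tag{1}$$

For $d\ge2$ this can be written as

$$\Delta_x(y)=\frac2d\,(T-m),\qquad T=\frac{\alpha d}{2}+\frac{\sigma}{d-1}.\tag{2}$$

We call $T$ the *tolerance* of $x$.

*Moves:* Node $x$ *wants* $xy$ if $\Delta_x(y)\ge0$. A pair is *active* if it is absent and both ends want it, or if it is present and some end does not want it. A *move* adds or deletes an active pair. These are the rules of [1, Section IV-F]. A move is *improving* unless both gains are zero. A network is *pairwise stable* exactly when it has no improving move.

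*Paths and cycles:* An *improving path* is a sequence of improving moves. A *closed cycle* is a set of at least two networks that no improving move leaves, and in which improving paths lead from each network to each other one.

*Best responses:* In the process of [1], nodes are scheduled at random. The scheduled node makes a *best response*: it maximizes its payoff over deleting one link, adding one link that the other end wants, and doing nothing.

*Forced paths:* The path from a network is *forced* if every network reached from it has at most one active pair, and every move made is improving. The process of [1] must follow a forced path, whatever its schedule and tie-breaking, and so must every improving path.

## III. Convergence When $|\delta-c|\ge\delta^2$

**Theorem 1.** *If $|\delta-c|\ge\delta^2$, then from every network some sequence of at most $\binom n2$ improving best responses leads to a pairwise stable network. In particular, there is no closed cycle. If $|\delta-c|>\delta^2$, every sequence of best responses contains at most $\binom n2$ moves.*

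*Proof.* If $\alpha\ge2$, all gains in (1) are nonnegative. No link is ever deleted, and both claims follow.

Let $\alpha\le0$. Call a node *settled* if it is isolated, or if it has degree at least two and lies in no triangle. By (1), a settled node has gain at most $\alpha$ from any absent link.

Consider an unsettled node with degree $d$ and with $\sigma$ links among its neighbours. Put $C=1$ if $d=1$, and $C=\sigma/\binom d2>0$ otherwise. Every absent link has gain at most $\alpha+C$. We claim that its present links have average gain $\alpha-C$. For $d\le2$ this is immediate from (1). For $d\ge3$, a link lying in $m$ triangles has gain

$$\alpha-\frac{2\sigma}{d-1}+\frac{2(\sigma-m)}{d-2},$$

and the average of $m$ is $2\sigma/d$, which proves the claim. So some deletion raises the payoff by at least $(C-\alpha)\delta^2>0$, and no addition does better.

As long as some node profits from a deletion, let it make its best deletion. This is a best response whether or not the node is settled. After at most $\binom n2$ steps no deletion is profitable. All nodes are then settled, so no addition is improving either.

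If $\alpha<0$, the comparisons above are strict, and a best response is never an addition. ∎

## IV. Networks with Few Movable Links

From now on, $\alpha\in(0,2)$ is fixed. Implied constants may depend on $\alpha$ and on other quantities declared fixed.

A *pattern* $(X,F,E)$ consists of a finite set $X$ and disjoint sets $F$ and $E$ of pairs from $X$, called *fixed* and *free*. Degrees and proper colourings of a pattern refer to the graph $(X,F\cup E)$. Our aim is to place $X$ in a network in which only the free pairs can move.

### A. Templates

A *template* is a finite simple graph whose vertices, called *types*, have nonnegative weights $w$. Every neighbourhood $N(u)$ is required to have positive weight. For types $u$ and $v$, possibly equal, put

$$\mu_{uv}=\frac{w(N(u)\cap N(v))}{w(N(u))},\qquad \rho_{uv}=2\mu_{uv}-C_u .$$

Here $C_u$ is the probability that two neighbours of $u$, drawn independently according to weight, are adjacent. If each type is replaced by many nodes, in proportion to its weight, then by (1) the gain of a node of type $u$ from a node of type $v$ is close to $\alpha-\rho_{uv}$.

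**Proposition 1.** *Fix $q\ge4$. There is a constant $\nu>0$ with the following property. Let $(X,F,E)$ be a properly $q$-coloured pattern with $k$ elements, and let $0<\varepsilon\le\eta:=\nu k^{-7}$. Then there is a template with $O(k^7)$ types and total weight $1$, in which every neighbourhood has weight at least $\nu$. Its types of weight zero are the elements of $X$, they induce the graph $(X,F)$, and the following hold.*

*(a) If $u,v$ are adjacent, then $\rho_{uv}\le\alpha-\eta$.*

*(b) If $u,v$ are equal or nonadjacent, and are not a free pair, then $\max(\rho_{uv},\rho_{vu})\ge\alpha+\eta$.*

*(c) If $xy\in E$, then $\alpha+\varepsilon\le\rho_{xy}\le\alpha+2\varepsilon$. If $xy\in F$, then $\rho_{xy}\ge\alpha/2$.*

*(d) For each positive weight, the number of common neighbours of that weight is the same for all free pairs. It is also the same for all fixed pairs.*

*Proof.* Put $\gamma=(q-2)/(q-1)$. Let $r\ge0$ be the least integer with $\beta:=\alpha\gamma^{-r}>1-1/q$. If $\alpha>1$, then $r=0$. If $\alpha\le1$, then $\beta<1+1/q$, because $(1-1/q)/\gamma<1+1/q$ for $q\ge4$.

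The function $\gamma+(2-\gamma)\theta^2$ increases from $1-1/q$ to $2$ on $[1/q,1]$. It therefore equals $\beta$ at some $\theta_0\in(1/q,1)$.

Let $\Lambda\ge24$ be a large integer constant. The sign $\approx$ denotes equality up to an error that can be made arbitrarily small, uniformly in $k$, by taking $\Lambda$ large and then $\nu$ small.

*Step 1 (encoding the pattern):* Put

$$L=3k,\qquad s=\Lambda k^2,\qquad M=(2L-2)s+2,\qquad \Omega=[s]\times[s]\times[M].$$

For $\omega\in\Omega$, let $A_\omega$ be the union of the three axis-parallel lines through $\omega$. Its size is $D:=2s+M-2=2Ls$.

Layer $l$ is the set $[s]\times[s]\times\{l\}$. Its *row* is $\{l\}\times[s]\times\{l\}$ and its *column* is $[s]\times\{l\}\times\{l\}$. For each ordered pair $(x,y)$ of distinct elements of $X$, reserve no layer if $xy$ is fixed, two layers if it is free, and three layers otherwise. In these layers give the row to $x$ and the column to $y$.

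Use further layers, giving away one line in each, until every element has exactly $L$ rows and $L$ columns. At most $2kL\le s$ layers are needed, so we can use layers with $l\le s$. Let $A_x$ be the union of the lines given to $x$. Then $|A_x|=D$.

The first template has types $X\cup\Omega$, with weight $0$ on $X$ and weight $1$ on $\Omega$. A type $u$ is adjacent to $\omega\in\Omega$ exactly when $\omega\notin A_u$. Within $X$ we use $F$. The numbers $\kappa_{uv}=|A_u\cap A_v|$ are as follows.

- Two points of $\Omega$ have $\kappa\le2$ if they are adjacent, and $\kappa\ge s$ otherwise.
- If $\omega\in A_x$, then $\kappa_{x\omega}\ge s$. If $\omega=(i,j,l)\notin A_x$, then $A_x\cap A_\omega$ has at most one point in each of the layers $i,j,l$ and none elsewhere. So $\kappa_{x\omega}\le3$.
- Distinct $x,y\in X$ have $\kappa_{xy}=0$, $4$ or $6$, according as $xy$ is fixed, free or neither. Also $\kappa_{xx}=D$.

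Thus $\kappa\le3$ on adjacent pairs, $\kappa=4$ on free pairs, and $\kappa\ge5$ on all other pairs.

Put $W=|\Omega|$ and $d_0=W-D$. Since $M\ge Ls\ge8L^2$, we have $d_0\ge D^2$. Also $d_0=\Theta(k^7)$. Every neighbourhood has weight $d_0$, and inclusion–exclusion gives

$$\mu_{uv}=1-\frac{D-\kappa_{uv}}{d_0},\qquad C_u=1-\frac{WD-2D^2+e_u}{d_0^2}.$$

Here $e_u\le D^2$ counts the pairs $(\omega,\omega')\in A_u^2$ with $\omega'\in A_\omega$. All these values of $\mu$ and $C$ are $1-O(s^{-2})\approx1$.

For $x\in X$ we have $e_x=2Ls^2+2L^2$. Indeed, each line contributes $s^2$ ordered pairs, a row and a column together contribute two, and two rows or two columns contribute none. Hence $C_x$ has a common value $C^*$ on $X$. Every type $u$ satisfies $|C_u-C^*|\le D^2/d_0^2\le1/d_0$.

*Step 2 (a product and an apex):* The *product* of a template with $K_q$ has types $(u,i)$, for $i\in[q]$, of weight $w(u)$. Types $(u,i)$ and $(v,j)$ are adjacent when $u,v$ are adjacent and $i\ne j$. The product multiplies $C_u$ by $\gamma$. It multiplies $\mu_{uv}$ by $\gamma$ if $i\ne j$, and leaves it unchanged if $i=j$. After each product we keep only the copy of $x\in X$ that has the given colour of $x$. The discarded types have weight zero, and $X$ still induces $F$.

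Take one product. Then add an *apex* type $o$, adjacent to all others, whose weight is a fraction $\theta$ of each of their new neighbourhoods. For $U=(u,i)$ and $V=(v,j)$ we get

$$\mu_{UV}=\theta+(1-\theta)\gamma'\mu_{uv},\qquad C_U=2\theta(1-\theta)+(1-\theta)^2\gamma C_u,$$

$$\rho_{UV}=2\theta^2+2(1-\theta)\gamma'\mu_{uv}-(1-\theta)^2\gamma C_u,$$

where $\gamma'=\gamma$ if $i\ne j$ and $\gamma'=1$ if $i=j$.

Let $\rho^*$ be the last expression with $\gamma'=\gamma$, $\kappa_{uv}=4$ and $C_u=C^*$. This is the value on every free pair. It is a polynomial in $\theta$, and $\rho^*\approx\gamma+(2-\gamma)\theta^2$ uniformly on $[0,1]$. We can therefore choose $\theta\approx\theta_0$ so that

$$\alpha+\varepsilon\le\gamma^r\rho^*\le\alpha+2\varepsilon.\tag{3}$$

In particular $\rho^*\approx\beta$. If $i\ne j$, then

$$\rho_{UV}-\rho^*=\gamma(1-\theta)\Bigl(\frac{2(\kappa_{uv}-4)}{d_0}-(1-\theta)(C_u-C^*)\Bigr).$$

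This is at most $-\gamma(1-\theta)/d_0$ on adjacent pairs, and at least $\gamma(1-\theta)/d_0$ on nonadjacent pairs that are not free. If $i=j$, the pair is nonadjacent and $\rho_{UV}-\rho^*\approx2(1-\theta_0)(1-\gamma)>0$.

For the apex we have

$$\rho_{Uo}\approx(2-\gamma)(1-\theta_0)^2<1-\tfrac1q,\qquad \rho_{oU}=\mu_{oU}=C_o\approx1-\tfrac1q,\qquad \rho_{oo}\approx1+\tfrac1q .$$

So adjacent pairs have $\rho$ below $\rho^*$, and all other non-free pairs have $\rho$ above $\rho^*$, by a margin $\Omega(k^{-7})$. The only possible exception is the pair $oo$ when $\alpha>1$.

*Step 3 (the case $\alpha>1$):* Add a type $o'$ adjacent only to $o$. Choose its weight so that the older types form a fraction $1-\alpha/2$ of the weight of $N(o)$. The values $\rho_{UV}$ and $\rho_{Uo}$ do not change. The remaining adjacent pairs satisfy

$$\rho_{oU}\le2-\alpha<1,\qquad\rho_{oo'}\le0,\qquad\rho_{o'o}=0.$$

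The remaining nonadjacent pairs satisfy

$$\rho_{oo}\ge2-(1-\alpha/2)^2>\alpha,\qquad\rho_{o'U}=\rho_{o'o'}=2.$$

*Step 4 (the case $\alpha\le1$):* Take $r$ further products with $K_q$. If two types differ in all $r$ new colours, their adjacency is inherited and $\rho$ is multiplied by $\gamma^r$. Otherwise they are nonadjacent, and their new value of $\rho$ is at least

$$\gamma^r\Bigl(\rho+\frac{2\mu}{q-2}\Bigr),$$

where $\rho$ and $\mu$ are the values from Step 2.

If neither type comes from $o$, the bracket is at least $\beta+2\gamma/(q-2)$, up to an arbitrarily small error. If one of them comes from $o$, take it as the first type. The bracket is then at least $(1-1/q)\,q/(q-2)=1+1/(q-2)$, up to such an error. Both bounds exceed $\beta$ by a positive constant.

*Step 5 (conclusion):* In both cases we have the separations required in (a) and (b), measured from $\gamma^r\rho^*$ and with margin $\Omega(k^{-7})$. For small $\nu$ this margin is at least $3\eta$, so (3) gives (a) and (b). Part (c) follows from (3) and the fact that fixed pairs have $\rho\approx\alpha$.

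The common neighbours of positive weight of a fixed or free pair $xy$ are $(W-2D+\kappa_{xy})(q-2)^{r+1}$ types coming from $\Omega$ and $(q-2)^r$ types coming from $o$. This gives (d). Finally, normalize the total weight to $1$. Since $\theta\approx\theta_0$ and $r$ is constant, all neighbourhood weights are bounded below by a positive constant. ∎

### B. Exact Adjustment of Tolerances

Proposition 1 makes the ends of a free pair nearly indifferent to it. We now adjust their tolerances to the precision of one triangle.

Consider a set $S\subseteq E$ and a free pair $e=xy$, viewed from $x$. We use three counts:

- $j$ is the number of pairs of $S\setminus\{e\}$ that contain $x$;
- $m_X$ is the number of common neighbours of $x$ and $y$ in $(X,F\cup S)$;
- $i$ is the number of pairs of $S$ both of whose ends are $F$-neighbours of $x$.

**Proposition 2.** *Fix an integer $B\ge3$. There is a constant $N_0$ with the following property. Let $(X,F,E)$ have $k$ elements and maximum degree at most $B$. For each $x$ on a free pair, let a real $t_x$ and an integer $h_x$ in $[0,B+1]$ be given. Then there is $\zeta>0$ such that, for every $n\ge N_0k^{16}$, some $n$-node network $G$ of minimum degree $\Omega(n)$ contains $(X,F)$ as an induced subgraph and satisfies the following.*

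*(a) Call a network* near *$G$ if it differs from $G$ in at most $\zeta n$ non-free pairs at each node. In every network near $G$, each pair that is a link of $G$ has gain at least $\zeta$ at both ends. Each other non-free pair has negative gain at some end.*

*(b) In $G_S:=G+S$, if $j=0$ and $m_X=t_x$, then $x$ wants $e$ if and only if $i\ge h_x$.*

*(c) In $G_S$, the gain of $x$ from $e$ has the sign of $t_x+\alpha j-m_X+O(1/n)$.*

*If $\alpha$ and the $t_x$ are rational, then $G$ can be constructed in polynomial time.*

*Proof.* *Step 1 (freezing the non-free pairs):* For each $x$ on a free pair, add five *helper* elements $x^0,\dots,x^4$. Join each of them to $x$ by a fixed pair, and make $x^1x^2$ and $x^3x^4$ fixed. Add also one isolated element $*$. The enlarged pattern has at most $6k+1$ elements and can be coloured greedily with $q=B+1$ colours.

Apply Proposition 1 to it, so that $\eta=\Theta(k^{-7})$, with

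$$\zeta=\nu_1\eta,\qquad\varepsilon=\nu_2\zeta/k.$$

Here $\nu_1$ and $\nu_2$ are small constants, and $N_0$ is chosen large after them.

Give each type $u$ of positive weight $\lfloor(1-\zeta)n\,w(u)\rfloor$ nodes, and call these nodes *heavy*. Give each element of $X$ one node. Between $\zeta n/2$ and $2\zeta n$ nodes remain. They receive the type $*$, and some will later be changed to helper types. Two nodes are linked exactly when their types are adjacent.

However these later changes are made, in any network near $G$ the degrees and the numbers of common neighbours are within $O(\zeta n)$ of the values predicted by the template. Each $\sigma_x$ is within $O(\zeta n^2)$ of its predicted value. All degrees are $\Omega(n)$, so by (1) every gain is $\alpha-\rho+O(\zeta)$. For small $\nu_1$, Proposition 1(a),(b) give (a).

*Step 2 (coarse adjustment):* By Proposition 1(d), all free pairs have the same number $m^*$ of heavy common neighbours. Likewise all fixed pairs have the same number $m'$.

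Let $x$ lie on a free pair, and let $T_x$ be its tolerance. At present its neighbours are heavy nodes and at most $B$ nodes of $X$. The error due to rounding and to these $B$ nodes is $O(k^7/n)\le\varepsilon/2$. So (2) and Proposition 1(c) give

$$-3\varepsilon\le\frac{2}{d_x}(T_x-m^*)\le-\frac\varepsilon2 .$$

Change nodes of type $*$ to type $x^0$, one at a time. Each change raises $d_x$ by $1$ and $\sigma_x$ by $m'$. It therefore raises $T_x$ by

$$\frac\alpha2+\frac{m'}{d_x}-\frac{\sigma_x}{d_x(d_x-1)}=\frac{\alpha+\rho_{xx^0}}2+O(\zeta),$$

which lies between $\alpha/2$ and $2$. We can thus stop when $1\le m^*+t_x-T_x<3$.

This uses $\Theta(\varepsilon n)$ helpers for $x$. Over all $x$ it uses $O(k\varepsilon n)$ helpers, which is at most $\zeta n/2$ for small $\nu_2$. A helper of $x$ has no other neighbour in $X$. So the adjustments do not affect one another, and they create no common neighbours of free pairs.

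*Step 3 (fine adjustment):* Put

$$R=\bigl\lceil(d_x-1)(m^*+t_x-T_x)\bigr\rceil-h_x,$$

so that $0\le R\le3n$. Write $R=a^2+b$ with integers $a\ge0$ and $0\le b\le2a$. Change $a$, $a$, $1$ and $b$ helpers of $x$ to the types $x^1$, $x^2$, $x^3$ and $x^4$, respectively. This needs $O(\sqrt n)$ helpers, which are available because $\varepsilon=\Theta(k^{-8})$ and $n\ge N_0k^{16}$.

Every helper still shares exactly $m'$ heavy neighbours with $x$. Hence $d_x$ is unchanged and $\sigma_x$ rises by exactly $R$. The resulting network $G$ satisfies

$$\bigl\lceil(d_x-1)(m^*+t_x-T_x)\bigr\rceil=h_x.\tag{4}$$

*Step 4 (the free pairs):* In $G_S$, the pair $e$ has $m^*+m_X$ common neighbours. If $j=0$, the tolerance of $x$ in $G_S-e$ is $T_x+i/(d_x-1)$. Now (2) and (4) give (b).

In general, $x$ has degree $d_x+j$ in $G_S-e$, and its neighbours span $\sigma_x+jm^*+O(1)$ links. By (4), $T_x=m^*+t_x+O(1/n)$, and so $m^*-\sigma_x/(d_x-1)=\alpha d_x/2+O(1)$. The tolerance in $G_S-e$ is therefore

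$$T_x+\frac{\alpha j}2+\frac{j\bigl(m^*-\sigma_x/(d_x-1)\bigr)+O(1)}{d_x+j-1}=m^*+t_x+\alpha j+O(1/n).$$

This gives (c).

For the last claim, choose all constants rational. The polynomial $\rho^*$ has bounded derivative, so a value of $\theta$ satisfying (3) can be found on a grid of mesh $\Theta(\varepsilon)$. All other steps are explicit. ∎

## V. Simulation of Asynchronous Circuits

A *circuit* is a finite set of gates, and a *state* assigns a bit to each gate. A *threshold gate* has a set of other gates as inputs and a positive integer threshold. Its prescribed value is $1$ exactly when at least that many inputs are $1$. An *inverter* has one other gate as input, and its prescribed value is the opposite of that input. Feedback is allowed. Throughout, fan-in, fan-out and thresholds are bounded by a fixed constant.

A gate is *excited* if its bit differs from its prescribed value. A *run* flips excited gates one at a time for as long as there are any. It is *serial* if each of its states has at most one excited gate.

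### A. From Circuits to Networks

Proposition 2(b) provides threshold gates directly. Inversion is harder, because two links that would complete a triangle discourage each other equally. We use Proposition 2(c) to strengthen one of them until it prevails. Put

$$J=\lfloor1/\alpha\rfloor+1,\qquad\tau=(J\alpha-1)/2.$$

Then

$$0<\tau<\min(1,\alpha),\qquad (J-1)\alpha<1+\tau<J\alpha.\tag{5}$$

**Proposition 3.** *For every circuit with $N$ gates, there is a pattern with $O(N)$ elements and bounded degree, with values $t_x,h_x$, and there are sets $S(\xi)\subseteq E$ indexed by the states $\xi$, such that the following holds. Let $n\ge N_1N^{16}$, where $N_1$ is a constant, and let $G$ be given by Proposition 2.*

*(a) If the run from $\xi$ is serial, then the path from $G_{S(\xi)}$ is forced. It visits the networks of the successive states, using one move for each flip of a threshold gate and $3J$ moves for each flip of an inverter. It ends if and only if the run ends.*

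*(b) If some $G_S$ is pairwise stable, then the circuit has a state with no excited gate.*

*Proof.* *Step 1 (the pattern):* Each free pair will have one end designated as its *owner*. Some free pairs are *sensors*. A sensor has a threshold and *reads* certain other free pairs.

For every gate $g$, take two new elements and the free pair $e_g=x_gy_g$, owned by $x_g$. If $g$ is a threshold gate, then $e_g$ is a sensor with the threshold of $g$. It reads $e_f$ for each input $f$ of $g$.

If $g$ is an inverter with input $f$, take new elements $v,p_1,p_2,z_1,\dots,z_J$ and add:

- the fixed pairs $x_gv$, $p_1v$, $p_2v$, $p_1y_g$ and $p_2y_g$;
- the free pair $b=vy_g$, owned by $v$;
- for $1\le l\le J$, the free pair $a_l=z_lv$, owned by $z_l$;
- for $1\le l<J$, two free *relay* pairs $r_l$ and $r_l'$, each on two new elements and owned by one of them.

The pairs of the *chain* $a_1,r_1,r_1',a_2,r_2,r_2',\dots,a_J$ are sensors with threshold $1$. The first reads $e_f$, and each later one reads its predecessor.

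Finally, join the owner of each sensor by fixed pairs to both ends of every pair that it reads. The pattern has $O(N)$ elements. Let the constant $B\ge3$ bound its degrees and the thresholds.

*Step 2 (absence of interference):* Suppose that both ends of a free pair are $F$-neighbours of the owner of a sensor. We claim that the sensor reads this pair. For a pair $e_g$ or a relay, the only sensor owners that are $F$-adjacent to its non-owner end are those that read it. Every other free pair contains some $v$. The only sensor owners that are $F$-adjacent to $v$ are those of the relays $r_l$. The $F$-neighbours of such an owner are $z_l$, $v$ and the owner of $r_l'$, and the only free pair among them is $a_l$. This proves the claim.

Next we compute $m_X$ for each free pair. We write $[e]=1$ if $e$ is present and $[e]=0$ otherwise.

- For a relay, or for the pair of a threshold gate, $m_X$ does not depend on $S$, since neither end lies on another free pair.
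- For $a_l$, the only possible common neighbour is the owner of $r_l$. So $m_X$ does not depend on $S$ and is at most $1$.
- For $b$, we have $m_X=2+[e_g]$.
- For the pair $e_g$ of an inverter, $m_X=m_g+[b]$, where $m_g$ does not depend on $S$.

*Step 3 (the tolerances):* For the owner of a sensor, let $t$ be the constant value of $m_X$ and let $h$ be the threshold. For an inverter, put $t_{x_g}=m_g+\frac12$ and $t_v=2-\tau$. For all other elements on free pairs, put $t=B+1$. All remaining values of $h$ are $0$.

By Proposition 2(c), for large $N_1$, the non-owner of a free pair always has positive gain. For the end $v$ of $a_l$ this uses $2-\tau>1$. So a free pair is active exactly when its presence disagrees with its owner's wish, and the move is then improving. By Proposition 2(a), no other pair is active in any $G_S$.

Proposition 2(b),(c) give the owners' wishes.

1. A sensor is wanted exactly when the number of present pairs that it reads reaches its threshold.
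2. The pair $b$ is wanted exactly when $\alpha\sum_l[a_l]>\tau+[e_g]$. By (5), if $e_g$ is present this means that all the $a_l$ are present. If $e_g$ is absent it means that at least one is present.
3. The pair $e_g$ of an inverter is wanted exactly when $b$ is absent.

*Step 4 (the simulation):* Let $S(\xi)$ contain $e_g$ when $\xi_g=1$. For an inverter $g$, let it contain the whole chain and $b$ when $\xi_g=0$, and none of these pairs when $\xi_g=1$.

By rules 1–3, an unexcited gate has no active pair. An excited threshold gate has the single active pair $e_g$.

For an excited inverter, the $3J-2$ pairs of the chain flip one after another. By rule 2, $b$ becomes active only after the last of them has flipped. This holds both when the chain is being added, with $e_g$ present, and when it is being deleted, with $e_g$ absent. Then $b$ flips, and then $e_g$ flips. No other gate reads the chain or $b$, so just one pair is active at each step. This proves (a).

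In a pairwise stable $G_S$, the chain of each inverter agrees with its input pair. So $b$ agrees with the input, and $e_g$ is its opposite. Threshold gates have their prescribed values by rule 1. Hence the state $\xi_g=[e_g]$ has no excited gate, which proves (b). ∎

### B. A Serial Circuit for Space-Bounded Computation

Fix a finite alphabet $\Sigma$ and a partial function $\phi:\Sigma^3\to\Sigma$. A word $w_1\cdots w_\ell$ with $\ell\ge3$ generates the sequence

$$w_t=\phi(w_{t-\ell},w_{t-\ell+1},w_{t-\ell+2})\qquad(t>\ell),\tag{6}$$

which ends if $\phi$ is undefined at the required triple.

**Proposition 4.** *Given $w_1\cdots w_\ell$, one can construct in polynomial time a circuit with $O(\ell)$ gates and a state whose run is serial. The run writes the terms of (6) in order, with at least one flip per term. It ends if and only if the sequence ends.*

*Proof.* We may assume that every symbol of the initial word is a value of $\phi$. To arrange this, define $\phi$ on additional triples that contain a new, otherwise unused symbol.

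*Step 1 (the circuit):* Arrange $3\ell$ cells in a ring, divided into three consecutive *banks* of $\ell$ cells. Cell $i$ has the following gates.

- An enabling gate $\mathsf{en}_i$.
- For each triple $\pi=(a,a',a'')$ in the domain of $\phi$, a group of four gates $P^0,P^1,P^2,P^3$. Each of the last three copies its predecessor. The gate $P^0$ has threshold $4$ and the seven inputs
$$\mathsf{en}_i,\quad\mathsf{out}_{i-\ell,a},\quad\mathsf{out}_{i-\ell+1,a'},\quad\mathsf{out}_{i-\ell+2,a''},\quad P^1,\quad P^2,\quad P^3.$$
- For each symbol $a$, a gate $\mathsf{out}_{i,a}$. It is the OR of the gates $P^3$ of this cell whose triples satisfy $\phi(\pi)=a$.
- A gate $\mathsf{done}_i$, which is the OR of the gates $\mathsf{out}_{i,a}$.

If cell $i$ is not first in its bank, $\mathsf{en}_i$ copies $\mathsf{done}_{i-1}$. If it is first, $\mathsf{en}_i$ inverts the last $\mathsf{done}$ gate of the next bank. Fan-in and fan-out are bounded in terms of $\Sigma$.

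A cell is *empty* if all its gates are $0$. It is *full with symbol $a$* if its gates equal to $1$ are exactly $\mathsf{en}_i$, one group with $\phi(\pi)=a$, $\mathsf{out}_{i,a}$ and $\mathsf{done}_i$.

A group that is all $0$ starts to rise exactly when its four external inputs are all $1$. A group that is all $1$ starts to fall exactly when they are all $0$. So in an empty cell only $\mathsf{en}_i$ can be excited. The same is true in a full cell, unless the three cells that it reads display a complete triple other than its own.

*Step 2 (one round):* Start with bank 1 full with $w_1,\dots,w_\ell$, and with banks 2 and 3 empty. Every cell of bank 1 reads a cell of bank 3, which stays empty throughout the round. So no new group rises in bank 1. The only excited gate is the first enabling gate of bank 2.

The cells of bank 2 now fill in order. When $\mathsf{en}_i$ rises, the three cells read by cell $i$ are full, since they lie in bank 1 or earlier in bank 2. If $\phi$ is undefined on their triple, no gate is excited and the run ends. Otherwise the four gates of the matching group rise in turn. They are followed by the output gate of the next term of (6), and by $\mathsf{done}_i$. This excites the next enabling gate, unless cell $i$ is last in the bank.

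When the last $\mathsf{done}$ gate of bank 2 rises, it excites only the first enabling gate of bank 1. The cells of bank 1 now empty in order. When $\mathsf{en}_i$ falls, the cells read by cell $i$ are empty, since they lie in bank 3 or earlier in bank 1. So its group, its output gate and its $\mathsf{done}$ gate fall in turn. Meanwhile the outputs read by bank 2 only fall, so no gate of bank 2 is excited.

At the end, bank 2 is full with the next $\ell$ terms and the other banks are empty. This is the initial situation rotated by one bank. At most one gate was excited at any time, and the proposition follows by induction. ∎

## VI. Closed Cycles, Convergence Time and Complexity

We now combine the results of Sections IV and V.

**Theorem 2.** *Fix $\delta,c$ with $|\delta-c|<\delta^2$. There is $\zeta>0$ such that, for all sufficiently large $n$, some $n$-node network $G$ has the following properties.*

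*(i) The path from $G$ is forced, and it is a closed cycle of length $6\lfloor1/\alpha\rfloor+8$.*

*(ii) If a network differs from $G$ in at most $\zeta n$ pairs at each node, then no sequence of moves leads from it to a pairwise stable network. There are $2^{\Omega(n^2)}$ such networks.*

*(iii) If $\delta>c$, an improving path consisting only of additions leads from the null network to $G$.*

*Proof.* Apply Proposition 3 to the circuit with two gates $f$ and $g$, where $f$ copies $g$ and $g$ inverts $f$. Its four states form a cycle, and each has exactly one excited gate. The pattern has constant size, so $\zeta$ is a constant.

*Step 1 (the cycle):* One period contains two flips of each gate, and so has $6J+2=6\lfloor1/\alpha\rfloor+8$ moves. The network $G=G_\emptyset$ lies on this cycle. It occurs after $b$ is deleted and before $e_g$ is added. This proves (i).

*Step 2 (robustness):* By Proposition 2(a), a non-free pair in a network near $G$ is active exactly when it disagrees with $G$, and its move is then improving. So no move leaves the set of networks near $G$, and a pairwise stable network in this set must be some $G_S$. Proposition 3(b) rules this out.

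For the count, fix a graph with maximum degree at most $\zeta n$ and $\Omega(n^2)$ edges. Changing $G$ on any subset of these pairs gives a network as in (ii).

*Step 3 (from the null network):* Here $\alpha>1$. Give the links of $G$ independent uniform times in $[0,1]$, and insert them in order of time. We show that, with probability tending to $1$, both ends gain strictly at every insertion. Let $d,\sigma,m$ be as in (1) at the moment when $xy$ is inserted, and put $p_0=n^{-9/10}$.

The expected number of pairs of triangles that share a link and are complete by time $p_0$ is at most $n^4p_0^5=n^{-1/2}$. So with probability tending to $1$, every insertion up to time $p_0$ has $m\le1$. By (1), its gains are at least $\alpha-1>0$.

Now condition on the time of $xy$ being $p>p_0$. Every other link is present independently with probability $p$.

If $p\le1/4$, Chernoff's bound gives $d=\Omega(n^{1/10})$, since $G$ has minimum degree $\Omega(n)$. Given the neighbours of $x$, each is linked to $y$ independently with probability at most $1/4$, so the same bound gives $m\le d/2$. The failure probability is $\exp(-\Omega(n^{1/10}))$. The gain is again at least $\alpha-1$.

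If $p>1/4$, the means of $d$, $m$ and $\sigma$ are $p$, $p^2$ and $p^3$ times their values in $G-xy$. By the bounded differences inequality [14], the deviations are at most $n^{2/3}$, $n^{2/3}$ and $n^{5/3}$, except with probability $\exp(-\Omega(n^{1/3}))$. For $\sigma$, we use that a link at $x$ changes it by at most $n$, and any other link by at most $1$. The gain at insertion is then

$$(1-p)\alpha+p\,\Delta_x(y)+o(1),$$

where $\Delta_x(y)\ge\zeta$ is the gain in $G$. This is positive for large $n$. A union bound over all links and both ends proves (iii). ∎

*Remark:* The condition $\delta>c$ in (iii) is necessary, since the null network is pairwise stable when $\delta\le c$. The moves in (iii) need not be best responses. Thus (iii) shows that a process making random improving moves from the null network fails to converge with positive probability. Parts (i) and (ii) apply also to the best response process of [1].

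For the next two theorems, consider a fixed deterministic one-tape Turing machine that stays within its input. Write its successive configurations, each of length $\ell-2$, as $\#Q_0\#Q_1\#\cdots$, with the state attached to the scanned symbol. Each symbol after the initial word $\#Q_0\#$ is determined by the symbol $\ell-1$ places earlier and the two neighbours of that symbol. So this sequence has the form (6).

We leave $\phi$ undefined when the middle symbol carries the accepting state, and we let a rejecting configuration repeat forever. The sequence then ends if and only if the machine accepts.

**Theorem 3.** *Fix $\delta,c$ with $|\delta-c|<\delta^2$. For all sufficiently large $n$, there is an $n$-node network whose path is forced and reaches a pairwise stable network, but only after $2^{\Omega(n^{1/16})}$ moves. There is also a forced closed cycle of length $2^{\Omega(n^{1/16})}$.*

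*Proof.* Take a machine that increments a binary counter of $\ell-O(1)$ bits from zero and accepts on overflow. Its sequence is finite and has at least $2^{\ell-O(1)}$ terms. Propositions 3 and 4 allow $\ell=\Theta(n^{1/16})$ and give the first claim.

Next let the counter wrap around instead of accepting. The forced path is infinite, so it enters a closed cycle. The terms of the sequence can be read off from the moves, with at least one move per term. Hence the length of the cycle is at least the eventual period of the sequence, which is at least $2^{\ell-O(1)}$. ∎

**Theorem 4.** *Fix rational $\delta,c$ with $|\delta-c|<\delta^2$. Given a network, it is PSPACE-complete to decide whether some improving path from it reaches a pairwise stable network. It is also PSPACE-complete to decide whether all improving paths from it are finite. Hardness holds even for networks whose path is forced.*

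*Proof.* Improving moves can be recognized in polynomial time. In polynomial space, one can therefore guess a path to a stable network, or a path that repeats a network. By Savitch's theorem and closure under complement, both problems are in PSPACE.

There is a fixed deterministic machine that stays within its input and has a PSPACE-complete acceptance problem [15]. Propositions 2–4 convert an input, in polynomial time, into a network whose path is forced. The path is finite, and so ends in a pairwise stable network, exactly when the machine accepts. ∎

Table I summarizes the results.

| Parameter range | Closed cycles | Worst-case number of moves to the nearest reachable stable network | Deciding reachability of stability |
|---|---|---|---|
| $\delta-c\ge\delta^2$ | None | At most $\binom n2$ | Always reachable |
| $0<\delta-c<\delta^2$ | Exist, and one is reachable from the null network by improving moves | $2^{\Omega(n^{1/16})}$ | PSPACE-complete |
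| $-\delta^2<\delta-c\le0$ | Exist | $2^{\Omega(n^{1/16})}$ | PSPACE-complete |
| $\delta-c\le-\delta^2$ | None | At most $\binom n2$ | Always reachable |

*Table I: Dynamics of NFLP for fixed parameters and large $n$. The PSPACE-completeness entries assume rational parameters.*

## VII. Conclusions and Future Work

We have shown that NFLP has closed cycles, for sufficiently many players, exactly when $|\delta-c|<\delta^2$. The convergence observed in [1] therefore cannot be extended to all networks. In this region no choice of schedule guarantees convergence, and none guarantees polynomially many moves when convergence does occur. This happens although the players are identical, their payoffs are local, and stable networks always exist.

Several questions remain. We have not tried to minimize the number of players in a closed cycle, or to optimize the exponent $1/16$. We do not know whether best responses alone can lead from the null network to a closed cycle. Our results also leave open whether the process converges with high probability from a random initial network, which would explain the simulations of [1].

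## References

[1] R. D. Vallam, C. A. Subramanian, R. Narayanam, Y. Narahari and S. Narasimha, "Topologies and price of stability of complex strategic networks with localized payoffs: Analytical and simulation studies," arXiv:1201.0067.

[2] R. D. Vallam, C. A. Subramanian, R. Narayanam, Y. Narahari and N. Srinath, "Strategic network formation with localized pay-offs," *Studies in Microeconomics*, vol. 2, no. 1, pp. 63–119, 2014.

[3] M. O. Jackson and A. Wolinsky, "A strategic model of social and economic networks," *Journal of Economic Theory*, vol. 71, pp. 44–74, 1996.

[4] M. O. Jackson and A. Watts, "The evolution of social and economic networks," *Journal of Economic Theory*, vol. 106, pp. 265–295, 2002.

[5] V. Buskens and A. van de Rijt, "Dynamics of networks if everyone strives for structural holes," *American Journal of Sociology*, vol. 114, pp. 371–407, 2008.

[6] J. Kleinberg, S. Suri, É. Tardos and T. Wexler, "Strategic network formation with structural holes," in *Proc. ACM EC*, 2008.

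[7] B. Kawald and P. Lenzner, "On dynamics in selfish network creation," arXiv:1212.4797.

[8] A. Chauhan, P. Lenzner, A. Melnichenko and M. Münn, "On selfish creation of robust networks," arXiv:1607.02071.

[9] D. Bilò, T. Friedrich, P. Lenzner, S. Lowski and A. Melnichenko, "Selfish creation of social networks," arXiv:2012.06203.

[10] A. Fabrikant and C. H. Papadimitriou, "The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond," in *Proc. SODA*, 2008.

[11] V. S. Mirrokni and A. Skopalik, "On the complexity of Nash dynamics and sink equilibria," in *Proc. ACM EC*, 2009.

[12] D. E. Muller and W. S. Bartky, "A theory of asynchronous circuits," in *Proc. International Symposium on the Theory of Switching*, Harvard University Press, 1959.

[13] J. Sparsø and J. Staunstrup, "Delay-insensitive multi-ring structures," *Integration, the VLSI Journal*, vol. 15, pp. 313–340, 1993.

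[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, 1979.
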